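\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\grid}{\mathfrak{G}}

\title{A Short Proof of the Sample Complexity Bounds for Semi-Supervised Domain Adaptation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain adaptation networks are trained to fit labeled data while aligning the feature distributions of a source and a target domain. Vural and Karaca showed that their sample complexity is at most quadratic in width and depth, up to logarithmic factors, when alignment is measured by the maximum mean discrepancy (MMD) or by a domain discriminator. In this paper, we give a short and self-contained proof of both results, under the original hypotheses and with explicit constants. A bound on the target loss requires only that the empirical discrepancy not fall far below the true one. For a fixed network, this can be checked along one nonrandom direction, where it is a statement about averages of real random variables. A scalar Chernoff bound and a rounding of the weights then handle the classification loss, the MMD and the adversarial discrepancy in the same way. No concentration inequality for vectors is needed.
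\end{abstract}

\section{Introduction}

In semi-supervised domain adaptation, a classifier for a target domain with few labels is learnt with the help of a source domain with many. A common approach maps the two domains into a shared feature space and penalizes the distance between the resulting distributions. In deep networks, this distance is usually measured by the MMD \cite{Long15} or by an adversarially trained discriminator \cite{Ganin16}.

Vural and Karaca \cite{VK} studied how much data such networks need. Their main result, stated for the two architectures in \cite[Theorems 3 and 4]{VK}, bounds the expected target loss by empirical quantities up to an error $O(\epsilon)$. For an MMD-based network of width $d$ and depth $L$, it says that
\[
O\left(\frac{d^2L\log(L/\epsilon)+d^2L^2\log d}{\epsilon^2}\right)
\]
labeled source samples, and as many unlabeled samples from each domain, are enough. The number $M_t$ of target labels is arbitrary, provided that the weight of the target loss is at most a suitable multiple of $\sqrt{M_t}$. The proof shows that the empirical discrepancy converges uniformly to the true one. It relies on Yurinskii's inequality for sums of random vectors \cite{Yurinskii} and on the compactness and covering numbers of several function classes.

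In this work, we prove the same theorems without establishing that convergence. An overestimate of the discrepancy leaves the bound on the target loss valid, so only underestimates must be excluded. Both discrepancies are norms of a mean vector $m$. If $m\neq0$, then every estimate $\hat m$ satisfies
\[
\|m\|-\|\hat m\|\le \big\langle m/\|m\|,\ m-\hat m\big\rangle ,
\]
and the right-hand side involves only scalar averages. The paper is organized as follows:

\begin{itemize}
\item In Section \ref{sec:general}, we combine this inequality with a union bound (Theorem \ref{thm:general}). This is the only uniform deviation argument in the proof.
\item In Section \ref{sec:networks}, we control the effect of rounding the weights by a single induction. We then obtain the results of \cite{VK} for MMD-based networks (Theorem \ref{thm:mmd}) and adversarial networks (Theorem \ref{thm:adv}) by substitution into Theorem \ref{thm:general}.
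\end{itemize}

Earlier work is discussed in Section \ref{sec:related}, and Section \ref{sec:conclusion} concludes. Two elementary computations are given in the appendices. The proof invokes no result from \cite{VK}.

\section{One-sided performance bounds for domain alignment}
\label{sec:general}

\subsection{Problem formulation}

Let $a\in\{s,t\}$ index the source and target domains, and let $\mu_a$ be a distribution of input--label pairs $z^a=(x^a,y^a)\in\X^a\times\Y$. We observe $N_a$ independent samples from $\mu_a$, of which only the first $M_a$ come with their labels. A model $\theta$ specifies predictors $g^a_\theta:\X^a\to\Y$ and maps $f^a_\theta$ from $\X^a$ to a common real Hilbert space, in which alignment is measured. For a weight $\alpha\in[0,1]$, define
\begin{gather*}
\cL^a(\theta)=E\,\ell(g^a_\theta(x^a),y^a),\qquad
\cL_\alpha=(1-\alpha)\cL^s+\alpha\cL^t,\\
D(\theta)=\|Ef^s_\theta(x^s)-Ef^t_\theta(x^t)\|.
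\end{gather*}
The empirical loss $\hL_\alpha$ is obtained by replacing expectations with averages over the $M_a$ labeled samples. The empirical discrepancy $\hat D$ uses averages over all $N_a$ samples. If $\alpha=0$, the target loss is omitted from $\hL_\alpha$ and $M_t=0$ is allowed.

Throughout, $0<\epsilon\le1$ and $0<\delta<1$. The bound to be proved is
\begin{equation}
\label{eq:goal}
\cL^t(\theta)\le\hL_\alpha(\theta)+(1-\alpha)R\hat D(\theta)+(1-\alpha)R\epsilon+\epsilon,
\end{equation}
where the constant $R>0$ expresses how the domains are related.

\begin{assumption}
\label{as:related}
The model $\theta$ satisfies $|\cL^s(\theta)-\cL^t(\theta)|\le R\,D(\theta)$.
\end{assumption}

In \cite[Assumptions 1 and 12]{VK}, this is required of every MMD-based model, and of every adversarial model that uses the learnt discriminator. We prove \eqref{eq:goal} simultaneously for all models satisfying Assumption \ref{as:related}. This covers both cases, whatever the training algorithm.

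\begin{lemma}
\label{lem:reduction}
If $\theta$ satisfies Assumption \ref{as:related}, then \eqref{eq:goal} follows from
\[
\cL_\alpha(\theta)\le\hL_\alpha(\theta)+\epsilon
\qquad\text{and}\qquad
D(\theta)\le\hat D(\theta)+\epsilon .
\]
\end{lemma}

\begin{proof}
We have $\cL^t=\cL_\alpha+(1-\alpha)(\cL^t-\cL^s)\le\cL_\alpha+(1-\alpha)RD$.
\end{proof}

\subsection{A uniform bound for norms of means}

Since losses are nonnegative, both inequalities in Lemma \ref{lem:reduction} compare the norm of a mean with the norm of its estimate. The next definition covers the random variables that will occur.

\begin{definition}
\label{def:scale}
An integrable random vector $V$ in a real Hilbert space has \emph{scale} $\tau>0$ if one of the following holds:
\begin{itemize}
\item[(a)] $\|V-EV\|\le\tau$ almost surely;
\item[(b)] $\tau\ge1$ and $E\|V-EV\|^k\le k!\,\tau^k$ for all integers $k\ge2$.
\end{itemize}
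\end{definition}

\begin{lemma}
\label{lem:scalar}
Let $V$ have scale $\tau$, let $\bar V$ be the average of $n$ independent copies of $V$, and let $u$ be a fixed vector with $\|u\|\le1$. Then, for $0<\gamma\le1$,
\[
P\big(\langle u,EV-\bar V\rangle>\gamma\big)\le e^{-n\gamma^2/(8\tau^2)} .
\]
\end{lemma}

This is the usual Chernoff bound for a real random variable, and its proof is recalled in Appendix \ref{app:scalar}. We can now state the general result.

\begin{theorem}
\label{thm:general}
For $a\in\{s,t\}$ and $\theta\in\Theta$, let $F^a_\theta$ map $\X^a\times\Y$ to a common real Hilbert space, with $F^a_\theta(z^a)$ of scale $\tau_a$. Put
\[
m(\theta)=EF^s_\theta(z^s)+EF^t_\theta(z^t),
\]
and let $\hat m(\theta)$ be the same expression with averages over $n_s$ and $n_t$ independent samples. Let $\grid\subset\Theta$ be a fixed finite set such that every $\theta\in\Theta$ has some $\theta'\in\grid$ with
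\begin{equation}
\label{eq:close}
\|F^a_\theta(z)-F^a_{\theta'}(z)\|\le\epsilon/8\qquad\text{for all $a$ and $z$}.
\end{equation}
If $n_a\ge128\,\tau_a^2\,\epsilon^{-2}\log(2|\grid|/\delta)$ for both $a$, then with probability at least $1-\delta$,
\[
\|m(\theta)\|\le\|\hat m(\theta)\|+\epsilon\qquad\text{for all }\theta\in\Theta .
\]
A domain whose maps are all zero may be omitted and needs no samples.
\end{theorem}

\begin{proof}
Fix $\theta'\in\grid$. Let $u=m(\theta')/\|m(\theta')\|$, or $u=0$ if $m(\theta')=0$. This vector does not depend on the data. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:witness}
\|m(\theta')\|-\|\hat m(\theta')\|
\le\langle u,m(\theta')-\hat m(\theta')\rangle
=\sum_{a\in\{s,t\}}\langle u,EF^a_{\theta'}-\bar F^a_{\theta'}\rangle,
\end{equation}
where the bar denotes the sample average. By Lemma \ref{lem:scalar}, each of the two terms exceeds $\epsilon/4$ with probability at most $\delta/(2|\grid|)$. Hence, with probability at least $1-\delta$, the left-hand side is at most $\epsilon/2$ for every $\theta'\in\grid$. By \eqref{eq:close}, passing from $\theta'$ to $\theta$ moves each of $m$ and $\hat m$ by at most $\epsilon/4$.
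\end{proof}

\section{Sample complexity of domain-adaptive networks}
\label{sec:networks}

We first treat the classification loss, which is common to the two architectures, and then the two discrepancies.

\subsection{Network model and classification loss}
\label{ssec:model}

A network computes features by the recursion
\[
\xi^0=x,\qquad \xi^l=\eta^l(W^l\xi^{l-1}+b^l).
\]
We write $d\ge2$ for an upper bound on all layer widths, including that of the input. Each domain has a network with $L\ge2$ layers, features $\xi^{a,l}_\theta(x)$ and output $g^a_\theta(x)=\xi^{a,L}_\theta(x)\in\Y$. The last layer is shared, and $\theta$ lists all weights and biases.

\begin{assumption}
\label{as:net}
The input domains are Euclidean balls of radius $A_x$ about the origin, and each weight and bias ranges over $[-A_\Theta,A_\Theta]$. All activations are $L_\eta$-Lipschitz, and those of the hidden layers satisfy $\|\eta^l(0)\|\le C_\eta\sqrt d$. The loss $\ell$ takes values in $[0,A_\ell]$ and is $L_\ell$-Lipschitz in its first argument.
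\end{assumption}

In \cite[Assumptions 8 and 11]{VK}, each hidden activation either has coordinates bounded by $C_\eta$ or satisfies $\|\eta^l(v)\|\le A_\eta\|v\|$. Both alternatives imply our condition at the origin. Set
\[
\Lambda=\max\{3,\ d,\ A_x,\ A_\Theta,\ L_\eta,\ C_\eta\sqrt d,\ L_\ell,\ L_K\},
\]
where the kernel constant $L_K$ of Section \ref{ssec:mmd} is left out for adversarial networks. As in \cite{VK}, the $O(\cdot)$ notation treats the constants in the assumptions as fixed. Thus $\Lambda=O(d)$.

\begin{lemma}
\label{lem:stability}
Consider a network of any depth that satisfies Assumption \ref{as:net}. If $\|\theta-\theta'\|_\infty\le rA_\Theta$, then for every layer $l$ and input $x$,
\[
\|\xi^l_\theta(x)-\xi^l_{\theta'}(x)\|\le\Lambda^{5l}r .
\]
\end{lemma}

The proof is a short induction, given in Appendix \ref{app:stability}.

Now take a source and a target network with at most $J$ layers each. Together they have $p\le2Jd(d+1)\le4d^2J$ parameters. Divide $[-A_\Theta,A_\Theta]$ into
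\[
q_J=\lceil128J\Lambda^{5J+1}/\epsilon^2\rceil
\]
equal intervals, and let $\grid$ consist of the $q_J^{\,p}$ parameter vectors whose entries are midpoints of these intervals. Round $\theta$ to a nearest point $\theta'\in\grid$. Lemma \ref{lem:stability} with $r=1/q_J$ gives, in every layer of either network and for every input,
\begin{equation}
\label{eq:round}
\Lambda\,\|\xi^l_\theta(x)-\xi^l_{\theta'}(x)\|\le\frac{\epsilon^2}{128J}\le\frac{\epsilon}{8}.
\end{equation}
We will apply Theorem \ref{thm:general} with $\delta/2$ in place of $\delta$. Its logarithmic factor $\log(4|\grid|/\delta)$ is then at most
\begin{equation}
\label{eq:Gamma}
\begin{split}
\Gamma_J&\triangleq4d^2J\log q_J+\log(4/\delta)\\
&=O\big(d^2J\log(J/\epsilon)+d^2J^2\log d+\log(1/\delta)\big).
\end{split}
\end{equation}

\begin{lemma}
\label{lem:loss}
Let Assumption \ref{as:net} hold, and suppose that
\begin{equation}
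\label{eq:labels}
M_s\ge\frac{128A_\ell^2\,\Gamma_L}{\epsilon^2},
\qquad
\alpha\le\left(\frac{M_t\,\epsilon^2}{128A_\ell^2\,\Gamma_L}\right)^{1/2}.
\end{equation}
Then, with probability at least $1-\delta/2$, we have $\cL_\alpha(\theta)\le\hL_\alpha(\theta)+\epsilon$ for all $\theta$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:general} with $n_a=M_a$, the grid for $J=L$, and
\[
F^s_\theta(x,y)=(1-\alpha)\,\ell(g^s_\theta(x),y),\qquad
F^t_\theta(x,y)=\alpha\,\ell(g^t_\theta(x),y).
\]
These maps are nonnegative, so $|m|=\cL_\alpha$ and $|\hat m|=\hL_\alpha$. They have scales $A_\ell$ and $\alpha A_\ell$ by Definition \ref{def:scale}(a), the second map being omitted if $\alpha=0$. Condition \eqref{eq:close} follows from \eqref{eq:round}, since $L_\ell\le\Lambda$.
\end{proof}

\subsection{MMD-based networks}
\label{ssec:mmd}

Each hidden layer has a positive definite kernel $k^l$, with feature map $\phi^l(\xi)=k^l(\xi,\cdot)$. Alignment is measured in the direct sum of the corresponding reproducing kernel Hilbert spaces, through
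\[
f^a_\theta(x)=\big(\phi^l(\xi^{a,l}_\theta(x))\big)_{l=1}^{L-1}.
\]
Thus $\hat D^2$ is the sum of the squared empirical MMDs of the hidden layers. The following conditions come from \cite[Assumptions 3 and 7]{VK}.

\begin{assumption}
\label{as:mmd}
Each kernel is $L_K$-Lipschitz in each argument. There are constants $\sigma_a,C_a$ such that, for both domains, all $\theta$ and all integers $k\ge2$,
\[
E\|f^a_\theta(x^a)-Ef^a_\theta(x^a)\|^k\le\frac{k!}{2}\,\sigma_a^2\,C_a^{k-2}.
\]
\end{assumption}

The Lipschitz condition gives
\begin{equation}
\label{eq:kernel}
\|\phi^l(\xi)-\phi^l(\xi')\|^2
=k^l(\xi,\xi)-2k^l(\xi,\xi')+k^l(\xi',\xi')
\le2L_K\|\xi-\xi'\|.
\end{equation}
In particular, $f^a_\theta$ is continuous on the compact ball $\X^a$, so its mean exists.

\begin{theorem}
\label{thm:mmd}
Consider an MMD-based network satisfying Assumptions \ref{as:net} and \ref{as:mmd}, and put $\tau=\max\{1,\sigma_s,\sigma_t,C_s,C_t\}$. Suppose that $M_s$ and $\alpha$ satisfy \eqref{eq:labels} and that
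\[
N_s,\,N_t\ge\frac{128\,\tau^2\,\Gamma_L}{\epsilon^2}.
\]
Then, with probability at least $1-\delta$, the bound \eqref{eq:goal} holds for all models satisfying Assumption \ref{as:related}. In particular, at any fixed confidence level, the sample complexities in $M_s$, $N_s$ and $N_t$ are
\[
O\left(\frac{d^2L\log(L/\epsilon)+d^2L^2\log d}{\epsilon^2}\right).
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:general} with $n_a=N_a$, the grid for $J=L$, and $F^s_\theta=f^s_\theta$, $F^t_\theta=-f^t_\theta$. Then $\|m\|=D$ and $\|\hat m\|=\hat D$. Both maps have scale $\tau$ by Definition \ref{def:scale}(b). Condition \eqref{eq:close} holds because \eqref{eq:kernel} and \eqref{eq:round} give
\[
\|f^a_\theta(x)-f^a_{\theta'}(x)\|^2\le2(L-1)\,\frac{\epsilon^2}{128L}\le\Big(\frac{\epsilon}{8}\Big)^2 .
\]
Hence $D\le\hat D+\epsilon$ for all $\theta$, with probability at least $1-\delta/2$. A union bound with Lemma \ref{lem:loss}, followed by Lemma \ref{lem:reduction}, proves \eqref{eq:goal}. The rate follows from \eqref{eq:Gamma}.
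\end{proof}

By \eqref{eq:Gamma}, at fixed confidence, condition \eqref{eq:labels} admits every weight
\[
\alpha\le c\left(\frac{M_t\,\epsilon^2}{d^2L\log(L/\epsilon)+d^2L^2\log d}\right)^{1/2}
\]
for a suitable constant $c>0$. This is the choice of $\alpha$ in \cite{VK}, so Theorem \ref{thm:mmd} gives \cite[Theorem 3]{VK}.

\subsection{Adversarial networks}

An adversarial network passes the last hidden layer of each domain to a common real-valued discriminator $\Delta$ with $K$ layers of width at most $d$. We include its parameters in $\theta$ and set
\[
f^a_\theta(x)=\Delta\big(\xi^{a,L-1}_\theta(x)\big)\in\R .
\]
With this choice, $D$, $\hat D$ and $R$ are the quantities denoted by $D_\Delta$, $\hat D_\Delta$ and $R_A$ in \cite{VK}. The next assumption follows from \cite[Assumptions 5 and 9--11]{VK}.

\begin{assumption}
\label{as:adv}
The parameters and activations of the discriminator satisfy the conditions of Assumption \ref{as:net}, and its output satisfies $|\Delta|\le C_{\mathcal D}$.
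\end{assumption}

\begin{theorem}
\label{thm:adv}
Consider an adversarial network satisfying Assumptions \ref{as:net} and \ref{as:adv}. Suppose that $M_s$ and $\alpha$ satisfy \eqref{eq:labels} and that
\[
N_s,\,N_t\ge\frac{512\,C_{\mathcal D}^2\,\Gamma_{L+K}}{\epsilon^2}.
\]
Then, with probability at least $1-\delta$, the bound \eqref{eq:goal} holds for all models satisfying Assumption \ref{as:related}. In particular, at any fixed confidence level, the sample complexities are
\begin{align*}
M_s&=O\left(\frac{d^2L\log(L/\epsilon)+d^2L^2\log d}{\epsilon^2}\right),\\
N_s,N_t&=O\left(\frac{d^2(L+K)\log\big((L+K)/\epsilon\big)+d^2(L+K)^2\log d}{\epsilon^2}\right).
\end{align*}
\end{theorem}

\begin{proof}
Each $f^a_\theta$ is itself a network with $L+K-1$ layers that satisfies Assumption \ref{as:net}. Apply Theorem \ref{thm:general} with $n_a=N_a$, the grid for this pair of networks with $J=L+K$, and $F^s_\theta=f^s_\theta$, $F^t_\theta=-f^t_\theta$. Both maps have scale $2C_{\mathcal D}$, and \eqref{eq:round} gives \eqref{eq:close}. Hence $D\le\hat D+\epsilon$ for all $\theta$, with probability at least $1-\delta/2$. The classification losses do not involve the discriminator, so Lemma \ref{lem:loss} applies unchanged. A union bound, Lemma \ref{lem:reduction} and \eqref{eq:Gamma} finish the proof.
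\end{proof}

The condition on $\alpha$ is the same as before, and neither it nor the condition on $M_s$ depends on $K$. Theorem \ref{thm:adv} therefore gives \cite[Theorem 4]{VK}.

\section{Discussion of the proof in relation with previous literature}
\label{sec:related}

The setting and the rates above are due to Vural and Karaca \cite{VK}, whose proof is the only earlier one we know. We compare the two arguments and then describe related techniques.

\subsection{The original argument}

The proof in \cite{VK} passes through nine lemmas, a corollary and two intermediate theorems. Ours differs from it in three respects.

First, \cite[Lemmas 3 and 4]{VK} bound $|D-\hat D|$ by the norms of the errors in the two mean embeddings. This controls the errors in all directions of a Hilbert space, and it calls for Yurinskii's inequality together with an estimate of their expected norms. Inequality \eqref{eq:witness} removes this step, since only one direction matters at each grid point.

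Second, the loss, the MMD and the adversarial discrepancy receive separate covering arguments in \cite[Lemmas 2, 4 and 9]{VK}. These are supported by compactness and covering number results for the function classes \cite[Lemmas 6--8 and Corollary 1]{VK}. Here all three are instances of Theorem \ref{thm:general}, and the only sets that are discretized are cubes of parameters.

Third, \cite[Appendix G]{VK} solves one recursion for the size of the features and another for their sensitivity to the weights, with two cases for the activations. In Lemma \ref{lem:stability}, the size bound is the sensitivity bound applied against the zero network. One induction then covers both cases.

Several elementary steps are shared with \cite{VK}: the reduction in Lemma \ref{lem:reduction}, the use of a parameter grid, inequality \eqref{eq:kernel}, and the splitting of the error of a layer in Appendix \ref{app:stability}. The analysis of a weighted combination of source and target losses goes back to Ben-David et al.\ \cite{BenDavid10}.

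\begin{remark}
We bypass the intermediate results of \cite{VK} and do not reprove them. In particular, we obtain no upper bound on $\hat D-D$. Also, Theorem \ref{thm:general} charges each domain for the joint grid, whereas \cite[Theorems 1 and 2]{VK} charge each domain only for its own function classes. For the networks considered here, this is a factor of two in the parameter count.
\end{remark}

\subsection{Parameter counting and bounds for the MMD}

Deriving generalization bounds from the Lipschitz dependence of a network on its weights is a standard technique. Long and Sedghi \cite{LongSedghi} use it in a single domain and attribute it to Barron, Birg\'e and Massart. A textbook account, with an estimate like Lemma \ref{lem:stability}, is given in \cite[Chapters 13 and 14]{PZ}. Lemma \ref{lem:scalar} is a weak form of Bernstein's inequality \cite[Chapter 2]{BLM}.

For the MMD, Liu et al.\ \cite{Liu20} combine a parameter grid with McDiarmid's inequality to prove uniform convergence of the squared statistic for bounded deep kernels. Ni and Huo \cite{NiHuo} give two-sided uniform bounds in terms of Gaussian and Rademacher complexities. A bounded-differences argument does not directly yield Theorem \ref{thm:mmd}, because it depends on the range of $f^a_\theta$ and not on the moments in Assumption \ref{as:mmd}. Even with uniformly bounded kernels, the squared diameter of this range can be of order $L$, which costs another factor of $L$ in the sample size.

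In the MMD case, the vector $u$ in \eqref{eq:witness} is the witness function of Gretton et al.\ \cite{Gretton12}. K\"ubler et al.\ \cite{Kubler} and Kim and Ramdas \cite{KimRamdas} estimate a witness on part of the data in order to obtain one-dimensional test statistics. Bounding a norm from below by a supporting linear functional is also classical. Our contribution is to observe that this bound suffices for the theorems of \cite{VK}. Since the witness appears only in the analysis, it need not be estimated.

\section{Conclusion}
\label{sec:conclusion}

We have proved the sample complexity bounds of Vural and Karaca for MMD-based and adversarial networks from one scalar tail bound and one induction over layers. The argument also shows where the rates come from. There are $O(d^2L)$ parameters, and each must be specified to $O(L\log d+\log(1/\epsilon))$ bits, which gives the quadratic dependence on width and depth. The weighted target loss has scale $\alpha A_\ell$, which gives the condition $\alpha=O(\sqrt{M_t})$.

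\appendix

\section{Proof of Lemma \ref{lem:scalar}}
\label{app:scalar}

\begin{proof}
The real random variable $Y=\langle u,EV-V\rangle$ has mean zero. In both cases of Definition \ref{def:scale}, it satisfies $E|Y|^k\le k!\,\tau^k$ for $k\ge2$. We may assume $\gamma\le\tau$: in case (a) the probability is otherwise zero, and in case (b) we have $\gamma\le1\le\tau$. Put $\lambda=\gamma/(4\tau^2)$, so that $\lambda\tau\le1/4$. Expanding the exponential gives
\[
Ee^{\lambda Y}\le1+\sum_{k\ge2}(\lambda\tau)^k\le1+2\lambda^2\tau^2\le e^{2\lambda^2\tau^2}.
\]
By Markov's inequality, the average of $n$ independent copies of $Y$ exceeds $\gamma$ with probability at most $e^{n(2\lambda^2\tau^2-\lambda\gamma)}=e^{-n\gamma^2/(8\tau^2)}$.
\end{proof}

\section{Proof of Lemma \ref{lem:stability}}
\label{app:stability}

\begin{proof}
We use induction on $l$, for all $\theta,\theta'$ and $r$ at once. The case $l=0$ is trivial. Assume the claim for $l-1$, and put $B=\Lambda^{5(l-1)}\ge1$.

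When all parameters are zero, the feature in layer $l-1$ equals $x$ if $l=1$ and $\eta^{l-1}(0)$ otherwise, so its norm is at most $\Lambda$. The induction hypothesis for the pair $(\theta',0)$ with $r=1$ therefore gives $\|\xi^{l-1}_{\theta'}\|\le B+\Lambda$.

Let $(W,b)$ and $(W',b')$ be the parameters of layer $l$ in $\theta$ and $\theta'$. Bounding operator norms by Frobenius norms gives $\|W\|\le dA_\Theta\le\Lambda^2$, and likewise $\|W-W'\|\le\Lambda^2r$ and $\|b-b'\|\le\Lambda^2r$. Hence
\begin{align*}
\|\xi^l_\theta-\xi^l_{\theta'}\|
&\le L_\eta\,\big\|W(\xi^{l-1}_\theta-\xi^{l-1}_{\theta'})+(W-W')\,\xi^{l-1}_{\theta'}+(b-b')\big\|\\
&\le\Lambda^3r\,\big(B+(B+\Lambda)+1\big)
\le\Lambda^3(\Lambda+3)Br
\le\Lambda^{5l}r,
\end{align*}
where the last step uses $\Lambda+3\le\Lambda^2$ for $\Lambda\ge3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Long15}
M.~Long, Y.~Cao, J.~Wang, and M.~I.~Jordan, ``Learning transferable features with deep adaptation networks,'' in \emph{Proc.\ ICML}, 2015.

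\bibitem{Ganin16}
Y.~Ganin et al., ``Domain-adversarial training of neural networks,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016.

\bibitem{VK}
E.~Vural and H.~Karaca, ``A unified analysis of generalization and sample complexity for semi-supervised domain adaptation,'' arXiv:2507.22632, 2025.

\bibitem{Yurinskii}
V.~V.~Yurinskii, ``Exponential inequalities for sums of random vectors,'' \emph{Journal of Multivariate Analysis}, vol.~6, 1976.

\bibitem{BenDavid10}
S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~W.~Vaughan, ``A theory of learning from different domains,'' \emph{Machine Learning}, vol.~79, 2010.

\bibitem{LongSedghi}
P.~M.~Long and H.~Sedghi, ``Generalization bounds for deep convolutional neural networks,'' in \emph{Proc.\ ICLR}, 2020, arXiv:1905.12600.

\bibitem{PZ}
P.~Petersen and J.~Zech, \emph{Mathematical Theory of Deep Learning}, arXiv:2407.18384, 2024.

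\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{Liu20}
F.~Liu, W.~Xu, J.~Lu, G.~Zhang, A.~Gretton, and D.~J.~Sutherland, ``Learning deep kernels for non-parametric two-sample tests,'' in \emph{Proc.\ ICML}, 2020, arXiv:2002.09116.

\bibitem{NiHuo}
Y.~Ni and X.~Huo, ``A uniform concentration inequality for kernel-based two-sample statistics,'' arXiv:2405.14051, 2024.

\bibitem{Gretton12}
A.~Gretton, K.~M.~Borgwardt, M.~J.~Rasch, B.~Sch\"olkopf, and A.~Smola, ``A kernel two-sample test,'' \emph{Journal of Machine Learning Research}, vol.~13, 2012.

\bibitem{Kubler}
J.~M.~K\"ubler, W.~Jitkrittum, B.~Sch\"olkopf, and K.~Muandet, ``A witness two-sample test,'' arXiv:2102.05573, 2021.

\bibitem{KimRamdas}
I.~Kim and A.~Ramdas, ``Dimension-agnostic inference using cross U-statistics,'' arXiv:2011.05068, 2020.

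\end{thebibliography}

\end{document}
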